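# ℓ1 Dictionary Learning with Bounded Column Norms: Arbitrary Solution Sets and the Worst-Case Rate of the Majorization Method at Regular Fixed Points

Claude

*Autonomous unpublished manuscript*

***Abstract*—The majorization method for ℓ1 dictionary learning is known to approach a set of fixed points. This paper shows how far that guarantee can be strengthened for dictionaries with bounded column norms. First, modulo signs and permutations, the set of global minimizers can be homeomorphic to any nonempty finite simplicial complex, and no other topology occurs. Second, we find the worst-case rate of convergence to a regular fixed point, meaning one with independent active atoms, strict complementarity and a coefficient matrix of full row rank. With $N$ atoms in $\mathbb R^d$ and at most $k$ active atoms per sample, the worst-case error after $t$ updates is of order $t^{-\alpha}$, where $\log(1/\alpha)=\Theta(dNk\log(2N/k))$. This holds for $6\le k\le d\le N$ and $d\ge96$, with the number of samples unrestricted. It covers essentially periodic schedules with bounded majorization constants, as well as exact alternating minimization. The slow rate occurs from an open set of initial points, at a global minimizer that is unique up to signs and permutations.**

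***Index Terms*—Dictionary Learning, Majorization Methods, Block Relaxation Methods, Łojasiewicz Exponent, Universality**

## I. Introduction

SPARSE approximation needs a dictionary suited to the signals at hand. Given training samples $\mathbf Y\in\mathbb R^{d\times L}$, a standard way to obtain one is to solve

$$\min_{\mathbf D\in\mathscr D,\ \mathbf X}\ \phi(\mathbf D,\mathbf X),\qquad \phi(\mathbf D,\mathbf X)=\|\mathbf Y-\mathbf{DX}\|_F^2+\lambda\sum_{i,j}|x_{ij}|,\tag{1}$$

where $\mathscr D$ is the set of $d\times N$ matrices whose columns, called atoms, have norm at most one.

Yaghoobi, Blumensath and Davies [1] minimize (1) by updating $\mathbf X$ and $\mathbf D$ with surrogate functions, in any essentially periodic order. They prove that the iterates converge to a fixed point or approach a continuum of fixed points. They also observe that a good schedule speeds up the method.

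Two questions follow. How complicated can a continuum of fixed points be? If the solution is isolated, what rate can a good schedule guarantee?

### Contributions of the paper

We answer both questions with one construction. It turns a system of polynomial constraints into a training set whose globally optimal dictionaries are the solutions of the system.

The first consequence is a complete list of the topological types of the solution set of (1), given in Theorem 1.

The second is a lower bound on convergence. There are training sets on which every essentially periodic schedule, with bounded constants or exact block updates, converges at a power rate whose exponent is at most $\exp(-c\,dNk\log(2N/k))$. At regular fixed points we prove a matching guarantee that does not depend on $L$ (Theorem 2).

The main obstacle is that an active atom never fits a sample exactly in (1). Each sample therefore pulls on the atoms it uses, and cannot simply be read as an equation. We first use symmetry to leave some atoms exactly free to rotate. We then impose equations of high degree through finite differences of projection matrices, arranged so that the pulls cancel.

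### Organization of the paper

Section II reviews the algorithm and earlier work. Section III states the results and presents the construction. Section IV derives the two families of examples. Appendix A constructs the freely rotating atoms, and Appendix B contains the convergence analysis.

### Notation

Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For an index set $S$, $\mathbf P_S$ is the orthogonal projection onto the span of the atoms $\mathbf D_S$. For a subspace $E$, $\mathbf P_E$ is the projection onto $E$. The set of dictionaries with unit atoms is $\mathscr S$.

We write $a\asymp b$ when each side is at most a constant times the other. Constants $c,C>0$ may depend on the instance unless called absolute. By rescaling $\mathbf Y$ and $\mathbf X$, we take $\lambda=2$.

## II. Dictionary Learning and Its Convergence

### A. Sparse Approximation

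Let

$$f_{\mathbf y}(\mathbf D)=\min_{\mathbf x}\|\mathbf y-\mathbf{Dx}\|^2+2\|\mathbf x\|_1,$$

and let $F(\mathbf D)$ be the sum of $f_{\mathbf y}(\mathbf D)$ over the samples. A vector $\mathbf x$ is optimal exactly when its residual $\mathbf r$ satisfies $|\langle\mathbf r,\mathbf d_j\rangle|\le1$ for all $j$, with $\langle\mathbf r,\mathbf d_j\rangle=\operatorname{sign}x_j$ on the support. Weak duality gives

$$f_{\mathbf y}(\mathbf D)\ge2\langle\mathbf y,\mathbf r\rangle-\|\mathbf r\|^2\quad\text{whenever }\|\mathbf D^T\mathbf r\|_\infty\le1.\tag{2}$$

A sample is *regular* at $\mathbf D$ if its active atoms are independent and the inequalities off the support are strict. Its coefficient vector is then unique, and its support $S$ and signs $\boldsymbol\sigma$ are locally constant in $(\mathbf y,\mathbf D)$. Locally we have the well-known formula (see, e.g., [2])

$$f_{\mathbf y}(\mathbf D)=\|\mathbf y\|^2-(\mathbf D_S^T\mathbf y-\boldsymbol\sigma)^T(\mathbf D_S^T\mathbf D_S)^{-1}(\mathbf D_S^T\mathbf y-\boldsymbol\sigma).\tag{3}$$

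The *cloud* with mean $\mathbf y$ and covariance $\boldsymbol\Sigma\succeq0$ consists of the $2d$ samples obtained by adding to $\mathbf y$, and subtracting from it, each column of $\sqrt d\,\boldsymbol\Sigma^{1/2}$. Its cost is the average cost of these samples. If they are all regular with the same signed support, then by (3) the cost is

$$f_{\mathbf y}(\mathbf D)+\operatorname{tr}\boldsymbol\Sigma-\operatorname{tr}(\boldsymbol\Sigma\mathbf P_S).\tag{4}$$

Our training sets are unions of clouds, with repetitions. We drop the common factor $2d$ when constructing them.

### B. Majorization Updates

Write $\omega=(\mathbf D,\mathbf X)$. An update in [1] replaces one block by the admissible minimizer of $\phi+\pi$, where $\pi$ is, respectively,

$$c_X\|\Delta\mathbf X\|^2-\|\mathbf D\,\Delta\mathbf X\|^2\quad\text{or}\quad c_D\|\Delta\mathbf D\|^2-\|\Delta\mathbf D\,\mathbf X\|^2.$$

Here $\Delta$ denotes the change in the block. The constants $c_X$ and $c_D$ exceed the spectral norms of $\mathbf D^T\mathbf D$ and $\mathbf{XX}^T$. The updates are a soft-thresholded and a projected gradient step. We also allow exact updates, for which $\pi=0$.

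**Definition 1.** A $(T,\bar c)$-*run* is a sequence $\omega^{[t]}$ of such updates in which each block is updated at least once in every $T$ consecutive steps, and all constants $c_X,c_D$ are at most $\bar c$.

**Definition 2.** A *fixed point* is a pair $\omega^*=(\mathbf D^*,\mathbf X^*)$ in which each block is optimal given the other. It is *$k$-regular* if every sample is regular with at most $k$ active atoms, and $\mathbf X^*$ has full row rank.

At such a point,

$$\langle\nabla_{\mathbf d_j}\phi,\mathbf d_j^*\rangle=-2\sum_i|x^*_{ji}|<0,\tag{5}$$

so $\mathbf D^*\in\mathscr S$. Let $\mathscr M$ be the manifold of pairs in which $\mathbf D\in\mathscr S$ and $\mathbf X$ has the signed support of $\mathbf X^*$. On $\mathscr M$ the function $\phi$ is analytic. The rate of convergence is governed by the Łojasiewicz inequality

$$\|\operatorname{grad}\phi(\omega)\|\ge c\,|\phi(\omega)-\phi(\omega^*)|^{1-1/m}\quad\text{for }\omega\in\mathscr M\text{ near }\omega^*,\tag{6}$$

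where grad is the gradient on $\mathscr M$.

### C. Previous Convergence Results

After [1], the Kurdyka–Łojasiewicz property was used to prove convergence of the whole sequence for proximal alternating methods [3]–[5], including dictionary learning algorithms [6]. These results give a power rate in terms of an exponent such as $m$, which they leave undetermined. Local linear convergence of a related alternating method is known under a random sparse model [7].

The exponent has been computed for several neighbouring problems. It is $m=2$ for the Lasso [8]. At exact solutions, its worst-case value is $4$ for two-factor matrix factorization [9], and twice the depth for deep matrix factorization [10]. We know of no earlier lower bound for (1).

For arbitrary polynomials, chains $x_{j+1}=x_j^e$ give exponentially large $m$; see Kollár [11]. We use this idea, and we use the theorem of D'Acunto and Kurdyka [12] for the upper bound. Encoding algebraic sets by elementary geometric constraints follows the universality theorems of Mnëv [13] and of Kapovich and Millson [14]. The new step is to realize such constraints at the global minimum of (1), with degree exponential in $k$.

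## III. Polynomial Constraints as Dictionary Learning Problems

**Theorem 1.** *A nonempty space is homeomorphic to the set of global minimizers of some instance of (1), modulo signed permutations of the atoms, if and only if it is homeomorphic to a finite simplicial complex. The instance can be chosen so that every optimal coefficient vector has at most six nonzero entries. For a compact real algebraic set, it can be chosen so that all global minimizers are $6$-regular.*

**Theorem 2.** *Let $k\le d\le N$ and $\Lambda=dNk\log(2N/k)$. There are absolute constants $c_0,C_0>0$ such that the following hold.*

*(a) For every training set and every $k$-regular fixed point $\omega^*$, inequality (6) holds with $m=e^{C_0\Lambda}$. Every $(T,\bar c)$-run converging to $\omega^*$ satisfies $\|\omega^{[t]}-\omega^*\|=O(t^{-1/(m-2)})$.*

*(b) Suppose $k\ge6$ and $d\ge96$. There are a finite training set and an even integer $m\ge\max(4,e^{c_0\Lambda})$ with these properties. The global minimizer $\omega^*$ is unique up to signed permutations and is $k$-regular. Inequality (6) holds with this $m$ and with no smaller one. For all $T$ and $\bar c$, there is an open set of admissible initial points, with $\omega^*$ in its closure, from which every $(T,\bar c)$-run satisfies, as $t\to\infty$,*

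$$\|\mathbf D^{[t]}-\mathbf D^*\|\asymp t^{-1/(m-2)},\qquad \phi(\omega^{[t]})-\phi(\omega^*)\asymp t^{-m/(m-2)}.$$

With $k=d$, the worst case over all regular fixed points is therefore $\log m=\Theta(d^2N\log(2N/d))$.

### A. A Dictionary with Freely Rotating Atoms

Fix integers $p,h\ge1$ and $n,b\ge2$, and put $J=b^h-1$. Assume

$$d\ge8+2n+9h,\qquad N\ge4p+n+3hb.\tag{7}$$

Decompose $\mathbb R^d$ orthogonally as $B_1\oplus B_2\oplus E\oplus G\oplus H$. The spaces $B_1,B_2$ have dimension three, and $E$ has orthonormal basis $\mathbf e_1,\dots,\mathbf e_n$. The space $G$ has orthonormal basis $\mathbf f_{g,j}$, for $1\le g\le3$ and $0\le j<h$. Put

$$\mathbf e_0=(3h)^{-1/2}\sum_{g,j}\mathbf f_{g,j}.$$

We define a reference dictionary $\mathbf A\in\mathscr S$ with pairwise non-parallel atoms of two kinds.

*1) Squares:* For $1\le i\le p$, let $B(i)$ be $B_1$ for odd $i$ and $B_2$ for even $i$. Let $\mathbf a_{i,1},\dots,\mathbf a_{i,4}$ be the consecutive vertices of a small square inscribed in the unit sphere of $B(i)$. They span $B(i)$, and their only linear relation is $\sum_l(-1)^l\mathbf a_{i,l}=0$.

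Let $\mathbf z_i\in B(i)$ have inner product one with all four vertices. Let $\mathbf z_i'$ be the vector in the span of $\mathbf a_{i,1},\mathbf a_{i,2}$ that has inner product one with these two. Take the squares congruent, with pairwise non-parallel axes. If they are small enough, every other inner product of $\mathbf z_i$ or $\mathbf z_i'$ with an atom has modulus less than one.

*2) Auxiliary atoms:* Choose $n$ lines and $3h+1$ planes in $H$, all mutually orthogonal. Each line contains one *probe* atom. For each $(g,j)$, one plane contains $b$ *digit* atoms, labelled $\nu=0,\dots,b-1$. Any remaining atoms lie in the last plane.

To *tilt* a unit vector $\mathbf a$ by $\mathbf v\perp\mathbf a$ is to replace it by $\sqrt{1-\|\mathbf v\|^2}\,\mathbf a+\mathbf v$. We obtain $\mathbf A^\varepsilon$ from $\mathbf A$ by tilting

- $\mathbf a_{i,l}$ by $(-1)^l\varepsilon^2\mathbf e_0/4$;
- probe number $\alpha$ by $\varepsilon^2\mathbf e_\alpha$;
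- the digit atom $(g,j,\nu)$ by $\varepsilon^2\sqrt{\nu b^j}\,\mathbf f_{g,j}$.

**Proposition 1.** *Let $1/\varepsilon$ be a sufficiently large integer. There are numbers $\beta,\gamma>0$, vectors $\mathbf u_{i,l}\in B(i)$ of equal length, and a training set with cost $F_0$, with the following properties. For unit vectors $\mathbf w_1,\dots,\mathbf w_p\in E$, let $\mathbf D(\mathbf w)\in\mathscr S$ have the auxiliary atoms of $\mathbf A^\varepsilon$ and the square atoms*

$$\mathbf d_{i,l}=\mathbf u_{i,l}+(-1)^l(\beta\mathbf e_0+\gamma\mathbf w_i).\tag{8}$$

*Let $\mathscr T$ be the set of all $\mathbf D(\mathbf w)$, and let $\delta(\mathbf D)$ be the distance to $\mathscr T$.*

1. *The minimizers of $F_0$ on $\mathscr S$ are the signed permutations of the elements of $\mathscr T$. Near $\mathscr T$, $F_0-\min F_0\asymp\delta^2$.*
2. *On $\mathscr T$, every sample is regular, with one or four active atoms. For each atom there is a cloud with positive definite covariance whose samples use that atom alone, with a positive coefficient.*
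3. *The elements of $\mathscr T$ tend uniformly to $\mathbf A$ as $\varepsilon\to0$.*

The proof is in Appendix A.

### B. Constraining the Free Atoms

Consider a finite system of constraints on the unit vectors $\mathbf w_i$, of four types:

- **Linear:** $\langle\mathbf v,\mathbf w_i\rangle=a$, with $\mathbf v\in E$.
- **Sign:** $w_{i,\alpha}\ge0$.
- **Orthogonality:** $\langle\mathbf w_i,\mathbf w_{i'}\rangle=0$, with $i,i'$ of opposite parity.
- **Power:** $w_{i,\alpha'}=a\,w_{i,\alpha}^{2\kappa}$, with $\alpha\ne\alpha'$, $a\ne0$ and an integer $\kappa$ such that $2\le2\kappa\le J$.

Let $V(\mathbf w)$ be the sum of the squared violations.

**Proposition 2.** *Suppose the system has a solution, and fix a sufficiently small $\varepsilon$. There is a training set whose optimal dictionaries in (1) are exactly the signed permutations of the $\mathbf D(\mathbf w)$ with $V(\mathbf w)=0$. Their coefficient matrices are unique, with at most $3h+3$ nonzero entries per column. A minimizer at which all sign constraints are strict is $(3h+3)$-regular. For $\mathbf D\in\mathscr S$ near $\mathscr T$, with nearest point $\mathbf D(\mathbf w)$,*

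$$F(\mathbf D)-\min F\asymp\delta(\mathbf D)^2+V(\mathbf w).\tag{9}$$

*Proof:* Start with $R$ copies of the training set of Proposition 1. The integer $R$ is chosen last. All neighbourhoods and error bounds before that choice are independent of $R$. We ignore additive constants in costs.

**Step 1: three kinds of terms can be added to the cost near $\mathscr T$.**

*(i) Any quadratic polynomial in one atom.* By (3) and (4), a cloud that uses only the unit atom $\mathbf d$, with positive sign, has cost

$$2\langle\mathbf y,\mathbf d\rangle-\mathbf d^T(\boldsymbol\Sigma+\mathbf{yy}^T)\mathbf d.$$

When $\boldsymbol\Sigma\succ0$, the quantities $\mathbf y$ and $\boldsymbol\Sigma+\mathbf{yy}^T$ can be perturbed freely and independently. Changing one such cloud by $O(1/R)$ in each of the $R$ copies adds any prescribed quadratic polynomial. For large $R$, regularity is preserved. The total cost changes by $O(1)$ on all of $\mathscr S$.

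*(ii) Linear functions of projections, up to $O(\delta^2)$.* Call $S$ *balanced* if it consists of the first two atoms of one square, or of two squares of opposite parity, together with auxiliary atoms from distinct lines and planes.

For balanced $S$, let $\mathbf z$ be the vector in the span of $\mathbf A_S$ that satisfies $\mathbf D_S^T\mathbf z=\mathbf 1$. By (8), neither $\mathbf z$ nor $\mathbf D_S\mathbf 1$ depends on $\mathbf D\in\mathscr T$. As $\varepsilon\to0$, $\mathbf z$ tends to the sum of the relevant vectors $\mathbf z_i'$ and the auxiliary atoms in $\mathbf A_S$. Hence, for small $\varepsilon$, the atoms $\mathbf D_S$ are independent and $|\langle\mathbf z,\mathbf d_j\rangle|<1$ for $j\notin S$.

The sample $\mathbf y=\mathbf D_S\mathbf 1+\mathbf z$ is therefore regular throughout $\mathscr T$, with coefficients $\mathbf 1$ on $S$ and residual $\mathbf z$. Its cost is constant on $\mathscr T$, and its gradient in each active atom is $-2\mathbf z$. Thus

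$$f_{\mathbf y}(\mathbf D)+2\sum_{j\in S}\langle\mathbf z,\mathbf d_j\rangle=\text{const}+O(\delta^2).$$

Given a symmetric $\mathbf M$, add the cloud with mean $\mathbf y$ and covariance $\eta_0\mathbf I-\eta\mathbf M$, where $0<\eta\ll\eta_0\ll1$. Add the linear terms above using (i). Since $\operatorname{tr}\mathbf P_S=|S|$, formula (4) shows that we have added

$$\eta\operatorname{tr}(\mathbf{MP}_S)+O(\delta^2).$$

Any finite number of such terms can be added with a common small $\eta$.

*(iii) One-sided squares.* Let $\mathbf d=\mathbf d_{i,2}$ and $\mathbf y=\mathbf u_{i,2}/\|\mathbf u_{i,2}\|^2+\eta\mathbf e_\alpha$, with $\eta>0$ small. This sample is close to $\mathbf a_{i,2}$, so only $\mathbf d$ can be active and all other optimality inequalities are strict. Its cost is $-(\langle\mathbf y,\mathbf d\rangle-1)_+^2$. Add it as a cloud with zero covariance, and add $(\langle\mathbf y,\mathbf d\rangle-1)^2$ using (i). The net term is $(1-\langle\mathbf y,\mathbf d\rangle)_+^2$.

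**Step 2: a penalty for each constraint.** For a constraint with violation $e(\mathbf w)$, we build from these terms a function $\Psi$, with Lipschitz gradient near $\mathscr T$, such that

$$\Psi\asymp e^2\quad\text{and}\quad\|\nabla\Psi\|\le C|e|\qquad\text{on }\mathscr T.\tag{10}$$

If $\Psi\ge0$ near $\mathscr T$, the second condition follows from the first, because then $\|\nabla\Psi\|^2\le C\Psi$ on $\mathscr T$.

For a linear constraint take $\Psi=(\langle\mathbf v,\mathbf d_{i,2}\rangle-\gamma a)^2$. For a sign constraint take the term (iii), which equals $\eta^2\gamma^2(-w_{i,\alpha})_+^2$ on $\mathscr T$.

For the other two types, put $\mathbf u_i=\mathbf u_{i,2}-\mathbf u_{i,1}$. On $\mathscr T$,

$$\boldsymbol\xi_i:=\mathbf d_{i,2}-\mathbf d_{i,1}=\mathbf u_i+2\beta\mathbf e_0+2\gamma\mathbf w_i$$

has constant norm. The sum $\mathbf d_{i,1}+\mathbf d_{i,2}$ lies in $B(i)$ and is orthogonal to both $\mathbf u_i$ and $\boldsymbol\xi_i$.

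*Orthogonality.* Let $S$ consist of the first two atoms of squares $i$ and $i'$, and let $S'$ consist of those of square $i'$. Choose $\mathbf m$ in the span of $\mathbf u_i,\mathbf u_{i'}$ with

$$\langle\mathbf m,\mathbf u_i\rangle=4\beta^2,\qquad\langle\mathbf m,\mathbf u_{i'}\rangle=\|\boldsymbol\xi_{i'}\|^2.$$

The function $\Psi=\|\mathbf P_S\mathbf m\|^2-\|\mathbf P_{S'}\mathbf m\|^2$ is nonnegative. On $\mathscr T$ it equals $\langle\mathbf m,\boldsymbol\xi'\rangle^2/\|\boldsymbol\xi'\|^2$, where $\boldsymbol\xi'$ is the part of $\boldsymbol\xi_i$ orthogonal to $\boldsymbol\xi_{i'}$. Moreover,

$$\langle\mathbf m,\boldsymbol\xi'\rangle=4\beta^2-\langle\boldsymbol\xi_i,\boldsymbol\xi_{i'}\rangle=-4\gamma^2\langle\mathbf w_i,\mathbf w_{i'}\rangle.$$

This gives (10).

*Power.* For $q=(q_1,q_2,q_3)\in\{0,\dots,J\}^3$, write $q_g=\sum_j\nu_{g,j}b^j$ in base $b$. Let $S(q)$ consist of $\mathbf d_{i,1}$, $\mathbf d_{i,2}$, probe $\alpha$ and the $3h$ digit atoms $(g,j,\nu_{g,j})$. This set is balanced.

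On $\mathscr T$, its auxiliary atoms are orthonormal and orthogonal to $\mathbf d_{i,1}+\mathbf d_{i,2}$. Let $\boldsymbol\xi'$ be the part of $\boldsymbol\xi_i$ orthogonal to them. Then $\|\boldsymbol\xi'\|^2=\tau-x^2\ge\|\mathbf u_i\|^2>0$, where

$$x=2\gamma\varepsilon^2w_{i,\alpha},\qquad\tau=\|\boldsymbol\xi_i\|^2-\mu(q_1+q_2+q_3),\qquad\mu=\frac{4\beta^2\varepsilon^4}{3h}.$$

Put $y=2\gamma a'w_{i,\alpha'}$. Choose the constant $a'$ so that $e:=y-x^{2\kappa}$ is a nonzero constant multiple of $w_{i,\alpha'}-aw_{i,\alpha}^{2\kappa}$. Define

$$\mathbf m_q=a'\mathbf e_{\alpha'}-\tau^\kappa\frac{\mathbf u_i}{\|\mathbf u_i\|^2},\qquad \Psi=\sum_q\Bigg[\prod_{g=1}^3(-1)^{J-q_g}\binom J{q_g}\Bigg]\|\mathbf P_{S(q)}\mathbf m_q\|^2.\tag{11}$$

The vectors $\mathbf m_q$ do not depend on $\mathbf w$. The weights take the $J$th forward difference in each $q_g$. They therefore annihilate every function that is a polynomial of degree less than $J$ in one of the $q_g$.

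On $\mathscr T$, $\mathbf m_q$ is orthogonal to the auxiliary atoms of $S(q)$ and to $\mathbf d_{i,1}+\mathbf d_{i,2}$. Hence $\mathbf P_{S(q)}\mathbf m_q=s\boldsymbol\xi'$, where

$$s=\frac{y-\tau^\kappa}{\tau-x^2}=\frac e{\tau-x^2}-U(\tau),\qquad U(\tau)=\frac{\tau^\kappa-x^{2\kappa}}{\tau-x^2}.$$

Here $U$ is a polynomial in $\tau$ of degree $\kappa-1$. It follows that

$$\|\mathbf P_{S(q)}\mathbf m_q\|^2=\frac{e^2}{\tau-x^2}-2eU+(\tau-x^2)U^2.$$

The last two terms have degree at most $2\kappa-1<J$ in $\tau$, so they cancel in (11). Differencing the first term gives

$$\Psi=e^2\,\frac{(3J)!\,\mu^{3J}}{\prod_{l=0}^{3J}(\|\boldsymbol\xi_i\|^2-x^2-l\mu)}\asymp e^2\qquad\text{on }\mathscr T.$$

It remains to bound the gradient, including its components in the auxiliary atoms. Write $\boldsymbol\xi'=\mathbf{Dc}$. The vector $\mathbf c$ has entries $-1,1$ on the two square atoms, entries $-\langle\boldsymbol\xi_i,\mathbf d_j\rangle$ on the auxiliary atoms of $S(q)$, and zeros elsewhere. Differentiating the least squares problem that defines the projection gives

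$$\nabla_{\mathbf D}\|\mathbf P_{S(q)}\mathbf m_q\|^2=2s(\mathbf m_q-s\boldsymbol\xi')\mathbf c^T=-2U(\mathbf m_q+U\boldsymbol\xi')\mathbf c^T+O(|e|).$$

Both $\boldsymbol\xi'$ and $\mathbf c$ are sums of terms that each depend on at most one $q_g$. So every term of $U(\mathbf m_q+U\boldsymbol\xi')\mathbf c^T$ is a polynomial in $\tau$ of degree at most $2\kappa-1$, multiplied by a function of at most two of the $q_g$. The difference in a third index annihilates it. This proves (10).

**Step 3: conclusion.** Taylor expansion from the nearest point of $\mathscr T$, together with (10), gives

$$ce^2-C\delta^2\le\Psi\le C(e^2+\delta^2)$$

near $\mathscr T$. Use Step 1 to add a positive multiple of each $\Psi$. The new cost, minus a constant $F^*$, lies between

$$(cR-C)\delta^2+cV\quad\text{and}\quad(CR+C)\delta^2+CV.$$

Also $|F-RF_0|\le C$ on $\mathscr S$, and $F=F^*$ at a solution of the system. Thus $F-F^*\ge cR-C$ outside fixed neighbourhoods of $\mathscr T$ and its signed permutations. A large $R$ now gives (9) and identifies the minimizers on $\mathscr S$.

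At these minimizers all samples are regular, except those of type (iii) whose sign constraint is tight. Those have the unique coefficient vector zero. Every atom is used alone by some sample, so $\mathbf X$ has full row rank.

Finally, take a minimizer of (1) with $\mathbf D\in\mathscr D$. Normalize its atoms, replacing zero atoms by arbitrary unit vectors, and multiply the rows of $\mathbf X$ by the old norms. This preserves $\mathbf{DX}$ and does not increase the penalty. The new pair is optimal, so all its coefficient rows are nonzero. An old norm below one would then have given a strict decrease. Hence $\mathbf D\in\mathscr S$. ■

## IV. Examples

### A. Arbitrary Solution Sets

*Proof of Theorem 1:* The set of minimizers of (1) is compact and semialgebraic. Its quotient by signed permutations is homeomorphic to its image under a finite generating set of polynomial invariants. This image is again compact and semialgebraic, so it has a finite triangulation [15].

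Conversely, a finite simplicial complex is realized by the conditions

$$x_j\ge0,\qquad\sum_jx_j=1,\qquad\prod_{j\in I}x_j=0\ \text{ for each non-face }I.$$

It therefore suffices to treat a nonempty compact set $Z$ defined by polynomial equations and weak inequalities.

Introduce a variable for each intermediate result in evaluating the polynomials, using $4uv=(u+v)^2-(u-v)^2$. This replaces $Z$ by the graph of a polynomial map on $Z$. The graph is defined by affine equations, equations $x_{\alpha'}=x_\alpha^2$, and sign constraints. No sign constraint arises if $Z$ is algebraic.

Scale the graph into the ball of radius $1/2$. Add one slack coordinate, constrained to be nonnegative, to place it on the unit sphere. This last constraint is strict at every solution. Now apply Proposition 2 with $p=h=1$ and $b=3$, so that $J=2$. Distinct signed permutations of $\mathscr T$ are disjoint for small $\varepsilon$, so the quotient of the solution set is homeomorphic to $Z$. ■

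### B. A Very Flat Global Minimizer

**Proposition 3.** *Let $6\le k\le d\le N$ and $d\ge96$. There is a training set whose global minimizer $\omega^*$ is unique up to signed permutations and is $k$-regular. In suitable analytic coordinates $(s,\mathbf v)$ on $\mathscr M$, centred at $\omega^*$ and with $s$ scalar,*

$$\phi-\phi(\omega^*)=\|\mathbf v\|^2+s^m,\tag{12}$$

*where $m\ge\max(4,e^{c_0\Lambda})$ is even.*

*Proof:* Choose

$$p=\Big\lfloor\frac N{16}\Big\rfloor,\quad n=\Big\lfloor\frac d8\Big\rfloor,\quad h=\min\Big(\Big\lfloor\frac k3\Big\rfloor-1,\Big\lfloor\frac d{36}\Big\rfloor\Big),\quad b=\Big\lfloor\frac N{6h}\Big\rfloor.$$

Then (7) holds and $3h+3\le k$. Also $h\ge k/72$ and $b\ge\max(6,\lfloor N/(2k)\rfloor)$. Put $\kappa=\lfloor J/2\rfloor$, so that $2\kappa\ge b^{h/2}$, and put $\ell=\lfloor(n-8)/2\rfloor\ge2$.

In $E$, reserve $\ell$ chain coordinates and one slack coordinate for each parity. Reserve also three pairs of coordinates, called channels and indexed modulo three. Denote the chain coordinates of $\mathbf w_i$ of its own parity by $x_{i,1},\dots,x_{i,\ell}$. Require its own slack coordinate to be nonnegative.

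By linear constraints, set channel $i$ of $\mathbf w_i$ to $(1/4,-x_{i,1})$, set channel $i+1$ to $(x_{i,\ell},1/4)$, and set all remaining coordinates to zero. Finally impose

$$x_{i,j+1}=x_{i,j}^{2\kappa}\ \ (j<\ell),\qquad\langle\mathbf w_i,\mathbf w_{i+1}\rangle=0\ \ (i<p),\qquad x_{p,\ell}=0.$$

Under the linear constraints, $\mathbf w_i$ and $\mathbf w_{i+1}$ overlap only in channel $i+1$. Their orthogonality therefore says that $x_{i+1,1}=x_{i,\ell}$. With $s=x_{1,1}$, the equations other than the last give

$$x_{p,\ell}=s^M,\qquad M=(2\kappa)^{p(\ell-1)}.$$

The only solution has all $x_{i,j}=0$ and each vector's own slack coordinate equal to $\sqrt{7/8}$. Proposition 2 gives uniqueness and regularity.

Let $\mathbf v$ collect the residuals of all equations except the last. There are $p(n-1)-1$ of them. Following the chain shows that their differentials, together with $ds$, have trivial common kernel. Thus $(s,\mathbf v)$ is an analytic chart on the product of spheres, and

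$$V=\|\mathbf v\|^2+\big(s^M+O(\|\mathbf v\|)\big)^2\asymp\|\mathbf v\|^2+s^{2M}.$$

Let $\mathbf X(\mathbf D)$ be the optimal coefficient matrix. It is analytic near $\mathbf D^*$, and on $\mathscr M$,

$$\phi(\mathbf D,\mathbf X)-F(\mathbf D)=\|\mathbf D(\mathbf X-\mathbf X(\mathbf D))\|^2\asymp\|\mathbf X-\mathbf X(\mathbf D)\|^2.\tag{13}$$

Append to $\mathbf v$ the coordinates normal to $\mathscr T$ and the active entries of $\mathbf X-\mathbf X(\mathbf D)$. By (9) and (13),

$$\phi-\phi(\omega^*)\asymp\|\mathbf v\|^2+s^m,\qquad m=2M.$$

In particular, the Hessian is positive semidefinite with a one-dimensional kernel. By the splitting lemma [16], an analytic function with such a critical point has the form $\|\mathbf v\|^2+g(s)$, up to a constant, in suitable analytic coordinates. The least exponent $e$ for which $\phi-\phi(\omega^*)\ge c\|\omega-\omega^*\|^e$ holds locally does not depend on the chart. So $g$ vanishes to order exactly $m$, and reparametrizing $s$ gives (12).

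Finally, $\log m\ge\frac12p(\ell-1)h\log b\ge c_0\Lambda$ for an absolute $c_0>0$. ■

Appendix B converts (12) into a rate and completes the proof of Theorem 2.

## V. Conclusions

Under the column-norm constraint, the solution set of ℓ1 dictionary learning can have any compact semialgebraic topology. Even a unique, regular global minimizer can be approached with an exponent as small as $\exp(-\Theta(dNk\log(2N/k)))$, and this is the worst case at regular fixed points. In these examples the objective gap decays slightly faster than $1/t$, while the dictionary error barely decays. Changing the essentially periodic schedule, or solving the subproblems exactly, does not alter either exponent.

The training sets are finely tuned and contain many repeated samples. We have not bounded their size or the constants in the rates, and we make no claim about typical data. The Frobenius-norm constraint, non-regular fixed points and lower bounds for $k\le5$ are not treated.

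## Appendix A
## Construction of the Freely Rotating Atoms

We prove Proposition 1. Heavily repeated samples hold the dictionary near $\mathbf A^\varepsilon$. A further cloud for each square rewards turning its alternating sum towards $E$, without favouring any direction in $E$.

### A. The training set

For each atom $\mathbf a_j^\varepsilon$, take a *pinning cloud* with mean $2\mathbf a_j^\varepsilon$. Its covariance is $\rho^2(\mathbf I+\mathbf P_E)$ for a square atom and $\rho^2\mathbf I$ for an auxiliary atom. Let $F_{\rm pin}$ be the total cost of these clouds.

For a unit vector $\mathbf a$ and $\mathbf D\in\mathscr S$,

$$f_{2\mathbf a}(\mathbf D)\ge\min_{\mathbf v}\big(\|2\mathbf a-\mathbf v\|^2+2\|\mathbf v\|\big)=3.$$

Equality holds exactly when $\mathbf a$ is a convex combination of signed atoms, that is, when $\pm\mathbf a$ is an atom. So for $\rho=\varepsilon=0$, the minimizers of $F_{\rm pin}$ are the signed permutations of $\mathbf A$.

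For small $\rho,\varepsilon$, and $\mathbf D$ in a fixed small neighbourhood of $\mathbf A$, each pinning sample is regular and uses only its own atom. Put $\delta_j=\|\mathbf d_j-\mathbf a_j^\varepsilon\|$. By (4), the cost of cloud $j$ exceeds its value at $\mathbf A^\varepsilon$ by

$$2\delta_j^2-\delta_j^4-\rho^2\|\mathbf P_E\mathbf d_j\|^2\ \ge\ \delta_j^2,\tag{14}$$

where the $\rho^2$ term is absent for auxiliary atoms. By compactness and continuity, we can fix $\rho\in(0,1)$ so that, for all small $\varepsilon$ and all $\mathbf D\in\mathscr S$,

$$F_{\rm pin}(\mathbf D)-F_{\rm pin}(\mathbf A^\varepsilon)\ge c\|\mathbf D-\mathbf A^\varepsilon\|^2\tag{15}$$

after a suitable signed permutation of $\mathbf D$. Here $c$ is independent of $\varepsilon$.

The training set consists of $\varepsilon^{-6}$ copies of every pinning cloud and one *turning cloud* for each square. The turning cloud has mean $\varepsilon^{-3}\sum_l\mathbf a_{i,l}$ and covariance $\varepsilon^{-2}\sigma^2\mathbf P_E$, where

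$$\chi=1-\frac{\rho^2}2,\qquad u_0=\frac1{d+1},\qquad\sigma=\frac{\sqrt{\chi/2}}{1-(1-\chi)u_0}.$$

Its samples are $\mathbf y=\varepsilon^{-3}\sum_l\mathbf a_{i,l}+\varepsilon^{-1}\boldsymbol\eta$, with $\boldsymbol\eta\in E$ and $\|\boldsymbol\eta\|\le\sigma\sqrt d$.

Let $\boldsymbol\Pi_i$ project onto $B(i)\oplus E\oplus\mathbb R\mathbf e_0$. Define $\tilde F$ by replacing $f_{\mathbf y}(\mathbf D)$ with $f_{\mathbf y}(\boldsymbol\Pi_i\mathbf D)$ in turning cloud $i$. Since $\boldsymbol\Pi_i\mathbf y=\mathbf y$, we have $\tilde F\le F_0$. We minimize $\tilde F$ and then check that the two costs agree at its minimizers.

### B. Localization and the limit problem

At $\mathbf A^\varepsilon$, four coefficients equal to $\varepsilon^{-3}$ give a turning sample the cost $8\varepsilon^{-3}+O(\varepsilon^{-2})$. At any $\mathbf D\in\mathscr S$, apply (2) with $\mathbf r=\mathbf z_i/(1+\|\mathbf z_i\|\|\mathbf D-\mathbf A\|)$. This gives

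$$f_{\mathbf y}(\boldsymbol\Pi_i\mathbf D)\ge8\varepsilon^{-3}-C\varepsilon^{-3}\|\mathbf D-\mathbf A\|-C.$$

By (15), a suitably ordered and signed minimizer of $\tilde F$ satisfies

$$c\varepsilon^{-6}\|\mathbf D-\mathbf A^\varepsilon\|^2\le C\varepsilon^{-2}+C\varepsilon^{-3}\|\mathbf D-\mathbf A\|.$$

Hence $\|\mathbf D-\mathbf A\|=O(\varepsilon^2)$. From now on, write each $\mathbf d_j$ as the tilt of $\mathbf a_j$ by $\varepsilon^2\boldsymbol\Delta_j$, with the $\boldsymbol\Delta_j$ in a fixed, sufficiently large bounded set.

Fix a square and drop its index $i$. Let $\mathbf v_l$ be the projection of $\boldsymbol\Delta_l$ onto $E\oplus\mathbb R\mathbf e_0$, and put

$$\mathbf v^+=\sum_l\mathbf v_l,\qquad\mathbf v^-=\sum_l(-1)^l\mathbf v_l.$$

We claim that

$$\varepsilon^2\big(f_{\mathbf y}(\boldsymbol\Pi\mathbf D)-8\varepsilon^{-3}\big)\ge\operatorname{dist}\big(\boldsymbol\eta,\mathbf v^++[-1,1]\mathbf v^-\big)^2-O(\varepsilon).\tag{16}$$

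Take a bounded $\mathbf g\in E\oplus\mathbb R\mathbf e_0$. Adding $|\langle\mathbf g,\mathbf v^-\rangle|$ to a suitable one of the four numbers $\langle\mathbf g,\mathbf v_l\rangle$ makes their alternating sum zero. The resulting numbers equal $\langle\mathbf q,\mathbf a_l\rangle$ for a bounded $\mathbf q\in B(i)$. Set

$$\mathbf r=(1-C\varepsilon^2)\mathbf z+\varepsilon^{-1}\mathbf g-\varepsilon\mathbf q.$$

For large $C$ and small $\varepsilon$, its inner products with the four projected atoms lie in $[0,1]$. For any other atom, $\langle\mathbf r,\boldsymbol\Pi\mathbf d_j\rangle=\langle\mathbf z,\mathbf a_j\rangle+O(\varepsilon)$, which has modulus less than one. So (2) bounds the left side of (16) from below by

$$2\langle\boldsymbol\eta-\mathbf v^+,\mathbf g\rangle-2|\langle\mathbf g,\mathbf v^-\rangle|-\|\mathbf g\|^2-O(\varepsilon).$$

Maximizing over $\mathbf g$ proves (16).

After subtracting constants and multiplying by $\varepsilon^2$, the clouds of this square therefore cost at least $Q_0(\boldsymbol\Delta)-O(\varepsilon)$, where

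$$Q_0=\sum_l\Big(2\big\|\boldsymbol\Delta_l-\tfrac{(-1)^l}4\mathbf e_0\big\|^2-\rho^2\|\mathbf P_E\boldsymbol\Delta_l\|^2\Big)+\operatorname*{avg}_{\boldsymbol\eta}\operatorname{dist}\big(\boldsymbol\eta,\mathbf v^++[-1,1]\mathbf v^-\big)^2.$$

To minimize $Q_0$, write $\mathbf v^-=a(\sqrt{1-u}\,\mathbf e_0+\sqrt u\,\mathbf w)$, with $a\in\mathbb R$, $u\in[0,1]$ and a unit vector $\mathbf w\in E$. The sum over $l$ equals

$$\tfrac12\big[(a\sqrt{1-u}-1)^2+\chi a^2u\big]$$

plus a positive definite form in the differences $\boldsymbol\Delta_l-(-1)^l\mathbf v^-/4$. The displayed quadratic is least at $a(u)=\sqrt{1-u}/(1-(1-\chi)u)$.

Replace the segment by its whole line and use that $\boldsymbol\eta$ has mean zero. This shows that the average in $Q_0$ is at least $\sigma^2(n-u)$. Thus

$$Q_0\ge\psi(u)+c(a-a(u))^2+c\sum_l\big\|\boldsymbol\Delta_l-\tfrac{(-1)^l}4\mathbf v^-\big\|^2,\tag{17}$$

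where

$$\psi(u)=\frac{\chi u}{2(1-(1-\chi)u)}+\sigma^2(n-u).$$

We have $\psi''>0$, and $\psi'(u_0)=0$ by the choice of $\sigma$.

Let $\mathscr O$ be the set on which $u=u_0$, $a=a(u_0)$ and $\boldsymbol\Delta_l=(-1)^l\mathbf v^-/4$. It is a sphere parametrized by $\mathbf w$. On $\mathscr O$ we have $\mathbf v^+=0$ and

$$\frac{|\langle\boldsymbol\eta,\mathbf v^-\rangle|}{\|\mathbf v^-\|^2}\le\frac{\sigma\sqrt{du_0}}{a(u_0)}=\sqrt{\chi/2}<1.\tag{18}$$

So the nearest point of the line lies inside the segment, and $Q_0=\psi(u_0)$ on $\mathscr O$. By (17), $Q_0$ is minimized exactly on $\mathscr O$ and grows quadratically with the distance to $\mathscr O$ nearby.

### C. Return to positive $\varepsilon$

Let $\boldsymbol\Delta$ be near $\mathscr O$. Write $\boldsymbol\Pi\mathbf d_l=\mathbf a_l+\varepsilon^2\tilde{\boldsymbol\Delta}_l$, where $\tilde{\boldsymbol\Delta}_l$ is smooth in $(\varepsilon,\boldsymbol\Delta)$. Parametrize the four coefficients of a turning sample as

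$$x_l=\varepsilon^{-3}(1+(-1)^ls)+\varepsilon^{-1}\theta_l,\qquad\sum_l(-1)^l\theta_l=0.$$

With $2\sum_lx_l$ as the penalty, its shifted and rescaled objective is

$$\Big\|\boldsymbol\eta-\sum_l\theta_l\mathbf a_l-\sum_l\big(1+(-1)^ls+\varepsilon^2\theta_l\big)\tilde{\boldsymbol\Delta}_l\Big\|^2+2\varepsilon\sum_l\theta_l.$$

At $\varepsilon=0$ this quadratic in $(s,\boldsymbol\theta)$ is strictly convex, because $\mathbf v^-\ne0$. Its minimizer is therefore smooth in $(\varepsilon,\boldsymbol\Delta)$, and the four projected atoms are independent for small $\varepsilon>0$. By (18), $|s|$ is bounded by a constant less than one, so all $x_l$ are positive.

The residual $\mathbf r$ has norm $O(1/\varepsilon)$ and satisfies $\langle\mathbf r,\boldsymbol\Pi\mathbf d_l\rangle=1$. Its component in $B(i)$ is therefore $\mathbf z+O(\varepsilon)$. Every other projected atom has correlation $\langle\mathbf z,\mathbf a_j\rangle+O(\varepsilon)$ with $\mathbf r$. Hence these coefficients are optimal and the sample is regular.

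Near $\mathscr O$, the rescaled cost of the square is thus a function $Q_\varepsilon$ of its own four atoms. It is jointly smooth in $(\varepsilon,\boldsymbol\Delta)$ and equals $Q_0$ at $\varepsilon=0$. Together with (14) and (16), this shows that at global minimizers of $\tilde F$ every square approaches its set $\mathscr O$ as $\varepsilon\to0$. In that region $\tilde F$ separates into the costs of the squares and the pinning costs of the auxiliary atoms. The latter are minimized exactly at $\mathbf A^\varepsilon$.

By (4), $Q_\varepsilon$ depends on the clouds only through their means and covariances. It is therefore invariant under the compact group $\Gamma$ generated by

- the orthogonal maps of $E$;
- the reflection $2\boldsymbol\Pi-\mathbf I$;
- the quarter turn of the square, combined with negation of $E\oplus\mathbb R\mathbf e_0$ and cyclic relabelling of the four atoms.

The set $\mathscr O$ is one orbit of $\Gamma$. Fix $\boldsymbol\Delta^*\in\mathscr O$, with direction $\mathbf w$, and take a small ball about it in the normal space of $\mathscr O$. For small $\varepsilon$, $Q_\varepsilon$ is strongly convex on this ball, with a unique interior minimizer $\boldsymbol\Delta^\varepsilon\to\boldsymbol\Delta^*$. The images of the ball under $\Gamma$ cover a neighbourhood of $\mathscr O$. On that neighbourhood, $Q_\varepsilon$ is minimized exactly on $\Gamma\boldsymbol\Delta^\varepsilon$, with quadratic growth.

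By uniqueness, the stabilizer of $\boldsymbol\Delta^*$ fixes $\boldsymbol\Delta^\varepsilon$. This stabilizer contains the last two generators and the orthogonal maps of $E$ that fix $\mathbf w$. These symmetries force the form (8), with the $\mathbf u_{i,l}$ of equal length. Convergence to $\boldsymbol\Delta^*$ gives $\beta,\gamma>0$. Congruence of the squares makes the constants independent of $i$.

Finally, on $\mathscr T$ the atoms of square $i$ and the residuals of its turning samples lie in the range of $\boldsymbol\Pi_i$. The optimality conditions for $\mathbf D$ and for $\boldsymbol\Pi_i\mathbf D$ then coincide. So $F_0=\tilde F$ on $\mathscr T$, and all samples are regular there. Since $F_0\ge\tilde F$, the two costs have the same minimizers, and $F_0-\min F_0\ge c\delta^2$ near $\mathscr T$. Smoothness gives the reverse bound. ■

## Appendix B
## Convergence Rates of the Algorithm

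### A. Updates near a regular fixed point

**Lemma B.1.** *Let $\omega^*$ be a regular fixed point, and fix $T$ and $\bar c$. A $(T,\bar c)$-run started close enough to $\omega^*$ lies in $\mathscr M$ after $T$ steps, and remains there while it stays near $\omega^*$. If $T$ steps lead from $\omega\in\mathscr M$ near $\omega^*$ to $\omega^+$, along a path of length $\mathcal L$, then*

$$\mathcal L\asymp\|\operatorname{grad}\phi(\omega)\|,\qquad\phi(\omega)-\phi(\omega^+)\ge c\|\operatorname{grad}\phi(\omega)\|^2.\tag{19}$$

*Proof:* Near $\omega^*$, the constants $c_X,c_D$ lie in a compact subinterval of $(0,\infty)$. All update maps with such constants fix $\omega^*$ and are uniformly Lipschitz near it. The same holds for exact updates: $\mathbf X(\mathbf D)$ is analytic, and the dictionary subproblem is strongly convex because $\mathbf{XX}^T\succ0$.

Strict complementarity implies that a coefficient update returns the signed support of $\mathbf X^*$. By (5), the surrogate gradient in each atom is nonzero after a dictionary update, so every new atom has norm one. This proves the first claim.

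Now consider one step $\Delta$ within $\mathscr M$. Let $\mathbf g$ be the component of $\operatorname{grad}\phi$ in the updated block. Then

$$c\|\Delta\|^2\le\phi(\omega)-\phi(\omega+\Delta)\le\|\mathbf g\|\|\Delta\|,\qquad\|\mathbf g\|\le C\|\Delta\|.$$

The first inequality follows from strong convexity of the surrogate, restricted to the support for a coefficient update. The second follows from convexity of $\phi$ in the block. For a dictionary update, the normal part of the gradient has the favourable sign, by (5) and $\langle\mathbf d_j,\Delta\mathbf d_j\rangle\le0$. The third holds because the tangential gradient of the surrogate vanishes at the new point.

Both blocks are updated within $T$ steps, and $\operatorname{grad}\phi$ is Lipschitz. Summing over these steps gives (19). ■

### B. The upper bound

**Theorem B.1** (D'Acunto and Kurdyka [12]). *Let $P$ be a real polynomial of degree $e\ge2$ in $\nu$ variables, with $P(0)=0$ and $\nabla P(0)=0$. Then $\|\nabla P\|\ge c|P|^{1-1/m}$ near $0$, for $m=e(3e-3)^{\nu-1}$.*

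*Proof of Theorem 2(a):* There are at most $W=(\mathrm eN/k)^k$ distinct supports. Group the samples in (3) by support. Near $\mathbf D^*$, the function $F-F(\mathbf D^*)$ is then a ratio of polynomials of degree at most $2kW$, with denominator $\prod_S\det(\mathbf D_S^T\mathbf D_S)\ne0$.

Use stereographic coordinates centred at each atom of $\mathbf D^*$, and clear denominators. We obtain $F-F(\mathbf D^*)=P/Q$ in $(d-1)N$ variables, with $Q(0)\ne0$ and $\deg P\le4kWN$. Both $P$ and $\nabla P$ vanish at $0$.

Since $\|\nabla(P/Q)\|\ge c\|\nabla P\|-C|P|$, Theorem B.1 gives the gradient inequality for $F$ with every

$$m\ge(12kWN)^{dN}.$$

The case $P\equiv0$ is trivial. For an absolute $C_0$, the value $m=e^{C_0\Lambda}$ qualifies.

On $\mathscr M$, the coefficient gradient has norm at least $c\|\mathbf X-\mathbf X(\mathbf D)\|$. The dictionary gradient is $\operatorname{grad}F+O(\|\mathbf X-\mathbf X(\mathbf D)\|)$. Hence

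$$\|\operatorname{grad}\phi\|\ge c\big(\|\operatorname{grad}F\|+\|\mathbf X-\mathbf X(\mathbf D)\|\big).\tag{20}$$

Together with (13), which holds at every regular fixed point, this proves (6).

The rate follows by the usual argument (cf. [3]). Let $\mathcal E_j\ge0$ be the objective gap after $jT$ steps, and let $\mathcal L_j$ be the length of the next $T$ steps. For large $j$, (6) and (19) give

$$\mathcal E_{j+1}\le\mathcal E_j-c\mathcal E_j^{2-2/m},\qquad\mathcal L_j\le C\big(\mathcal E_j^{1/m}-\mathcal E_{j+1}^{1/m}\big).$$

So $\mathcal E_j=O(j^{-m/(m-2)})$, and the remaining path has length $O(j^{-1/(m-2)})$. ■

### C. The lower bound

*Proof of Theorem 2(b):* Take the instance of Proposition 3. By (12),

$$\|\operatorname{grad}\phi\|\asymp\|\mathbf v\|+|s|^{m-1}.$$

So (6) holds with this $m$, and it fails along $\mathbf v=0$ for every smaller value.

A run started sufficiently near $\omega^*$ stays near it. Indeed, its steps have length $O(\|\omega-\omega^*\|)$, the objective does not increase, and $\omega^*$ is a strict local minimizer. By (19) the run converges to $\omega^*$. The preceding argument gives both upper estimates.

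For the lower estimates, let $T$ steps take $(s,\mathbf v)$ to $(s^+,\mathbf v^+)$. By (19), $|s^+-s|\le C(\|\mathbf v\|+|s|^{m-1})$. By (12), (19) and convexity of $s^m$,

$$\|\mathbf v^+\|^2\le(1-c)\|\mathbf v\|^2+m|s|^{m-1}|s^+-s|.$$

Consequently $\|\mathbf v^+\|\le\vartheta\|\mathbf v\|+C|s|^{m-1}$ for some $\vartheta\in(0,1)$.

Put $\zeta=|s|-K\|\mathbf v\|$. For a sufficiently large constant $K$,

$$\zeta^+\ge\zeta+\|\mathbf v\|-C|s|^{m-1}.$$

If $\zeta>0$, then $|s|^{m-1}\le2^m\big(\zeta^{m-1}+(K\|\mathbf v\|)^{m-1}\big)$. In a small enough neighbourhood, the contribution of the last term is absorbed by $\|\mathbf v\|$. Therefore

$$\zeta^+\ge\zeta-C\zeta^{m-1}\ge\zeta/2.$$

Thus $\zeta$ remains positive, and $\zeta^{2-m}$ grows by at most a constant every $T$ steps. If $\zeta>0$ at $T$ consecutive times, it follows that $\zeta^{[t]}\ge ct^{-1/(m-2)}$ for all later $t$.

By (12), the objective gap is then at least $\zeta^m$. By (20),

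$$|s|\le C\big(\|\mathbf D-\mathbf D^*\|+\|\mathbf X-\mathbf X(\mathbf D)\|\big)\le C'\big(\|\mathbf D-\mathbf D^*\|+\|\mathbf v\|+|s|^{m-1}\big),$$

where $C'$ does not depend on $K$. Taking $K\ge2C'$ gives $\zeta\le2C'\|\mathbf D-\mathbf D^*\|$ near $\omega^*$. Both lower estimates follow.

It remains to exhibit the initial points. Let $\omega(s)\in\mathscr M$ have coordinates $(s,0)$. Every update map in Lemma B.1 is uniformly Lipschitz and moves $\omega(s)$ by $O(|s|^{m-1})$. The latter bound is explicit for the gradient steps and was shown in the lemma for exact steps.

Start at an admissible point within distance $\eta|s|$ of $\omega(s)$. The first $2T$ iterates then lie within $C\eta|s|+O(|s|^{m-1})$ of $\omega(s)$. For small $\eta$ and small $s\ne0$, the iterates at times $T,\dots,2T-1$ lie in $\mathscr M$ and have $\zeta>0$. The union of these relatively open balls is the required set. ■
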